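# A direct convergence proof for Finite Difference Reinforcement Learning in the continuous case

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof that the Finite Difference Reinforcement Learning algorithm of [Munos, 1997] converges to the value function of a deterministic control problem in continuous time and space.

Earlier proofs pass through the exact solution of a Finite Difference scheme. They show that the learned values approach this solution, and then use the theory of viscosity solutions to show that it approaches the value function.

We compare the learned values directly with the reinforcement collected along trajectories. The tools are Taylor's formula, a quadratic penalty and Gronwall's inequality. We need neither the exact scheme, nor a comparison principle, nor the continuity of the value function.

## 1 Introduction

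The subject of this paper is the convergence of *Finite Difference Reinforcement Learning* (FDRL). This algorithm observes trajectories as they cross the cells of a grid and, without a model, estimates the *value function* (VF) of an optimal control problem. Theorem 4 of [Munos, 1997] states that, on a fine enough grid, the estimates end up uniformly close to the VF on any compact subset of the domain.

The original proof bounds the distance between the learned values and the solution of an exact Finite Difference scheme by a perturbed contraction argument. It also imports three results:

- the convergence theorem for monotone schemes of [Barles and Souganidis, 1991];
- a strong comparison principle for discontinuous viscosity solutions (see [Barles, 1994]);
- the continuity of the VF (see [Barles and Perthame, 1990]).

The contraction argument was later turned into a general theorem (see [Munos, 1998], [Munos, 2000]). This is the simplest treatment we know, and it still relies on viscosity theory for the convergence of the exact scheme.

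Here we show that the VF and the learned values both lie, up to a small error, between an optimistic and a pessimistic value. We then show that these two values are close. Two short lemmas replace the contraction analysis, and two constructions of trajectories replace the imported theory.

The ingredients come from earlier work. Applying test functions to upper and lower limits is the method of [Barles and Souganidis, 1991]; we take the limits in the number of updates, on a fixed grid. The quadratic penalty and the control derived from it come from [Crandall and Lions, 1984] and from the extremal shift of [Krasovskii and Subbotin, 1988] (see also [Clarke *et al.*, 1997], [Ishii and Koike, 2000]). The closest use of this idea is [Averboukh, 2016], which compares differential games with Markov chain models. Bracketing an exit time problem between two others goes back to [Barles and Perthame, 1988], and our way of pushing a trajectory off the boundary is that of [Soner, 1986]. Our contribution is to combine them into one elementary argument that applies to the learning algorithm itself.

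*Section 2* sets out the control problem and the hypotheses. *Section 3* introduces the optimistic and pessimistic values. *Section 4* recalls the algorithm and states the convergence theorem. *Appendix A* contains the proofs.

## 2 A formalism for the control problem

### 2.1 The value function

Let $O\subset\mathbb R^d$ be open and bounded, let $U$ be a compact set of controls, and let $0\le\gamma<1$. A *trajectory* from $x$ is a measurable control $u(t)\in U$ together with the solution of

$$y'(t)=f(y(t),u(t)),\qquad y(0)=x. \tag{1}$$

Its exit time is $\tau=\inf\{t: y(t)\notin\bar O\}\in[0,\infty]$. The VF is the following supremum over trajectories from $x$:

$$V(x)=\sup\Big\{\int_0^\tau\gamma^t r(y(t),u(t))\,dt+\gamma^\tau R(y(\tau))\Big\}.$$

The last term is zero when $\tau=\infty$.

### 2.2 The hypotheses

We use coordinates in the basis $e_1,\dots,e_d$ of the grid, and write $|\cdot|$ for the Euclidean norm. As in [Munos, 1997], we assume:

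- **(H1)** $f$, $r$ and $R$ are bounded by a constant $M$ and are $L$-Lipschitz in $x$.
- **(H2)** $\partial O$ is $\mathcal C^2$, with outward normal $\vec n$. For each $x\in\partial O$ and each sign, if $\pm f(x,u)\cdot\vec n(x)\ge0$ for some $u\in U$, then $\pm f(x,v)\cdot\vec n(x)>0$ for some $v\in U$.
- **(H3)** $f$ and $r$ are continuous in $u$, and $\|f\|_1\ge m_f>0$ on $\bar O\times U$.

Hypothesis (H3) is implicit in [Munos, 1997], where the bound $m_f$ first appears in section A.1. Remark 1 below shows that the theorem is false if either half of (H3) is dropped.

By Lipschitz extension, we may suppose that $f$, $r$ and $R$ are defined for all $x\in\mathbb R^d$, so that trajectories continue after their exit time. We put

$$B=\frac{M}{1-\gamma}.$$

Since $\ln(1/\gamma)\ge1-\gamma$, the total reinforcement of any trajectory is at most $B$ in absolute value.

## 3 A blurred boundary has little effect on the value

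A grid locates the boundary only approximately, so we allow some uncertainty about when a trajectory ends. Let $\rho$ be the signed distance to $\partial O$, positive in $O$. Fix a horizon $T\ge1$ and a tolerance $\eta>0$.

A time $s\in[0,T]$ is an **$\eta$-stop** of a trajectory $y$ if

- $\rho(y(t))\ge-\eta$ for all $t\le s$, and
- either $s=T$ or $\rho(y(s))\le\eta$.

Stopping at $s$ earns

$$J(y,s)=\int_0^s\gamma^t r(y(t),u(t))\,dt+\gamma^sR(y(s)).$$

The *optimistic* and *pessimistic* values are

$$\overline V_\eta(x)=\sup_y\,\sup_s J(y,s),\qquad \underline V_\eta(x)=\sup_y\,\inf_s J(y,s),$$

where $y$ ranges over the trajectories from $x$ and $s$ over the $\eta$-stops of $y$.

The time $\min(\tau,T)$ is always an $\eta$-stop, and stopping there changes the total reinforcement by at most $2B\gamma^T$. Hence, on $O$,

$$\underline V_\eta-2B\gamma^T\le V\le\overline V_\eta+2B\gamma^T. \tag{2}$$

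The next theorem, proved in section A.4, is the only place where (H2) is used.

**Theorem 1 (The two values are close)** *Assume (H1)–(H3). For every compact $\Omega\subset O$ and every $T\ge1$, there is a constant $C$ such that, for all small enough $\eta$,*

$$\overline V_\eta\le\underline V_\eta+C\sqrt\eta\quad\text{on }\Omega.$$

## 4 The FDRL algorithm

The *cells* are the closed cubes of side $\delta$ that are centered on $\delta\mathbb Z^d$ and meet $O$. We name a cell by its center $\xi$. A *boundary cell* is one that meets $\partial O$. The others are *interior cells*: they lie in $O$, and their neighbors $\xi\pm\delta e_i$ are cells. The finite control sets $U^\delta\subset U$ increase as $\delta$ decreases, and their union is dense in $U$.

The algorithm stores numbers $Q(\xi,u,\xi')$, $Q(\xi,u)$ and $V^\delta(\xi)$, with arbitrary initial values. In interior cells, $V^\delta(\xi)=\max_{u\in U^\delta}Q(\xi,u)$. A subscript $n$ denotes the value at stage $n$.

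A *passage* is a piece of trajectory that crosses an interior cell $\xi$ under a constant control $u\in U^\delta$. Its *mean velocity* $w$ is its displacement divided by its duration. Passages whose displacement has $\ell^1$ norm below $\lambda\delta$ are ignored, where $\lambda>0$ is fixed. There are three updating rules.

- When a passage leaves $\xi$ for the neighbor $\xi'$, and the reinforcement was observed at a point $\zeta$ of the passage, compute the *entry*

$$Q(\xi,u,\xi')\leftarrow\gamma^{h}\,V^\delta(\xi')+h\,r(\zeta,u),\qquad h=\frac{\delta}{\|w\|_1}. \tag{3}$$

- Once an entry has been computed for a neighbor $\xi_i=\xi\pm\delta e_i$ in each direction $i$, take the mean velocity $w$ of one of these passages and set

$$Q(\xi,u)\leftarrow\sum_{i=1}^d p_i\,Q(\xi,u,\xi_i),\qquad p_i=\frac{|w_i|}{\|w\|_1}. \tag{4}$$

  Directions with $p_i=0$ may be left out.

- When a trajectory reaches a point $\zeta\in\partial O$ in a boundary cell $\xi$, set

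$$V^\delta(\xi)\leftarrow R(\zeta). \tag{5}$$

The *exploration hypothesis* is the following:

> For each interior cell and each control in $U^\delta$, rule (3) is applied infinitely often to every possible transition, and rule (4) accordingly infinitely often. Each boundary cell is updated by rule (5) at least once.

**Theorem 2 (Convergence of FDRL; Theorem 4 of [Munos, 1997])** *Assume (H1)–(H3). For every compact $\Omega\subset O$ and every $\varepsilon>0$, there is $\Delta>0$ with the following property. For every $\delta\le\Delta$ and every run of FDRL satisfying the exploration hypothesis, there is $N$ such that*

$$|V_n^\delta(\xi)-V(x)|\le\varepsilon$$

*for all $n\ge N$, all $x\in\Omega$ and every cell $\xi$ containing $x$.*

**Remark 1** *Both halves of (H3) are needed. Take $O=(0,1)$, $f=u$, $R=0$, $\gamma>0$ and zero initial values.*

- *Let $U=[-1,1]$ and $r=1$, and let $U^\delta$ omit $0$ but contain a control in $(0,\delta^2]$. Then rule (3) produces values of at least $1/\delta$, although $V\le B$.*
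- *Let $U=\{1\le|u|\le2\}$, and let $r$ be the indicator of a control that belongs to no $U^\delta$. Then the learned values stay at $0$, although $V>0$.*

**Remark 2** *The proof makes no use of the threshold $\lambda$, so $\Delta$ does not depend on it.*

## 5 Conclusion

The convergence of FDRL follows from comparing its limiting values with true trajectories. The sampled data enter the proof only through the estimates (6) below, which are local consistency conditions in the sense of [Kushner and Dupuis, 1992]. No modulus of continuity is needed for the VF or for any function on the grid.

The argument differentiates a penalty along solutions of (1), so it is specific to deterministic dynamics. We leave open whether controlled diffusions admit an equally short proof.

## A Appendix: proof of theorems 1 and 2

### A.1 Idea of the proof

For a fixed $\delta$ and a fixed run, put

$$V^+(\xi)=\limsup_{n\to\infty}V_n^\delta(\xi),\qquad V^-(\xi)=\liminf_{n\to\infty}V_n^\delta(\xi).$$

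In *section A.2* we expand a single update and obtain an inequality for each of $V^+$ and $V^-$. In *section A.3* we integrate these inequalities along trajectories, which shows that $V^\pm$ satisfy bounds like (2). *Section A.4* proves Theorem 1, and *section A.5* concludes.

Throughout, $\delta$ is small. In sections A.1 and A.2, the constants in $\mathcal O(\cdot)$ depend only on the data of the control problem. We begin with two preliminary estimates.

**The sampled times and directions**

Fix an interior cell $\xi$ and a control $u$, and let $k=\delta/\|f(\xi,u)\|_1$. By (H1) and (H3), $k$ lies between two positive multiples of $\delta$.

A mean velocity is an average of values of $f(\cdot,u)$ in the cell, so $w=f(\xi,u)+\mathcal O(\delta)$. If some passage leaves for $\xi\pm\delta e_i$, then $\pm f_i\ge0$ at its exit point. In that case every mean velocity satisfies $\pm|w_i|=w_i+\mathcal O(\delta)$. Hence, in rules (3) and (4),

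$$h=k+\mathcal O(\delta^2),\qquad \sum_i p_i\,(\xi_i-\xi)=k\,f(\xi,u)+\mathcal O(\delta^2). \tag{6}$$

If $\gamma=0$, every computed entry is $\mathcal O(\delta)$, and $V=\overline V_\eta=\underline V_\eta=0$ on $\Omega$ for small $\eta$. Both theorems are then immediate, so from now on $\gamma>0$.

**The size of the learned values**

There are finitely many entries, and each one that is used is refreshed infinitely often. So the values of $V^\delta$ from which $Q_n(\xi,u)$ is built were read at stages that tend to infinity with $n$. We use this in both of the following lemmas.

**Lemma 1** *In every cell, $|V^\pm|\le B$.*

*Proof.* By (6), all the times $h$ lie in an interval $[h_0,1]$ with $h_0=h_0(\delta)>0$. By convexity, $hM=h(1-\gamma)B\le(1-\gamma^h)B$. So an entry $Q$ computed from a value $b$ satisfies

$$|Q|-B\le\gamma^{h_0}\max(|b|-B,0).$$

Bounds on absolute values pass to averages and maxima, and rule (5) gives values in $[-B,B]$. Hence $E_n=\max_\xi\max(|V_n^\delta(\xi)|-B,0)$ is bounded and satisfies $\limsup E_n\le\gamma^{h_0}\limsup E_n$. Therefore $E_n\to0$. ∎

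### A.2 Estimation of one update

Put $H(x,u,b,q)=r(x,u)+b\ln\gamma+q\cdot f(x,u)$.

**Lemma 2** *There is a function $\omega(\delta)$, independent of the run and tending to $0$ with $\delta$, with the following property. Let $\varphi$ be a $\mathcal C^2$ function whose first and second derivatives are bounded by $\Lambda\ge1$ within distance $1$ of $O$. Let $\xi$ be an interior cell.*

*(a) If $\xi$ maximizes $V^+-\varphi$ over the cells, then $H(\xi,u,V^+(\xi),D\varphi(\xi))\ge-\Lambda\omega(\delta)$ for some $u\in U$.*

*(b) If $\xi$ minimizes $V^--\varphi$ over the cells, then $H(\xi,u,V^-(\xi),D\varphi(\xi))\le\Lambda\omega(\delta)$ for all $u\in U$.*

*Proof.* (a) Add a constant to $\varphi$ so that $\varphi(\xi)=V^+(\xi)$. Then $V^+\le\varphi$ at every center. Fix $u\in U^\delta$. For large $n$, the values $b_i$ of $V^\delta(\xi_i)$ from which $Q_n(\xi,u)$ is built satisfy $|b_i|\le B+1$ and $b_i\le\varphi(\xi_i)+\delta^2$. By (6) and Taylor's formula,

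$$\begin{aligned}
Q_n(\xi,u)&=\gamma^k\sum_ip_ib_i+k\,r(\xi,u)+\mathcal O(\delta^2)\\
&\le\gamma^k\big[\varphi(\xi)+k\,D\varphi(\xi)\cdot f(\xi,u)\big]+k\,r(\xi,u)+\mathcal O(\Lambda\delta^2)\\
&=V^+(\xi)+k\,H(\xi,u,V^+(\xi),D\varphi(\xi))+\mathcal O(\Lambda\delta^2).
\end{aligned}$$

Since $U^\delta$ is finite, some $u$ has $\limsup_nQ_n(\xi,u)=V^+(\xi)$. For this $u$, dividing by $k$ gives $H\ge-\mathcal O(\Lambda\delta)$.

(b) The same computation holds for $V^-$ with the inequality reversed. Every $u\in U^\delta$ has $\liminf_nQ_n(\xi,u)\le V^-(\xi)$, so $H\le\mathcal O(\Lambda\delta)$ on $U^\delta$. Since $U$ is compact, $\max_{u\in U}\operatorname{dist}(u,U^\delta)\to0$. The uniform continuity of $f$ and $r$ on $\bar O\times U$ then extends the bound to all of $U$, at a cost of $\Lambda\cdot o(1)$. ∎

### A.3 Comparison with trajectories

**Lemma 3** *Let $\varepsilon,T,\eta$ satisfy $2B\gamma^T\le\varepsilon$ and $L\eta\le\varepsilon$. There is $\Delta>0$ such that, for every $\delta\le\Delta$, every run satisfying the exploration hypothesis, and every point $x\in O$ of a cell $\xi_0$,*

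$$\underline V_\eta(x)-3\varepsilon\le V^-(\xi_0)\le V^+(\xi_0)\le\overline V_\eta(x)+3\varepsilon.$$

*Proof.* Let $a(t)=A\exp((2L+1)(T-t))$, where $A$ is large enough that

$$\frac{L^2}{4A}\le\frac{\varepsilon}{4T},\qquad \frac{MT+2B+2\varepsilon}{A}\le\frac{\eta^2}{4}.$$

For a trajectory $y$ from $x$, a cell $\xi$ and $t\in[0,T]$, define

$$F_\xi^\pm(t)=\int_0^t\gamma^{t'}r(y(t'),u(t'))\,dt'+\gamma^tV^\pm(\xi)\mp a(t)\,|y(t)-\xi|^2.$$

Put $F^+=\max_\xi F^+_\xi$ and $F^-=\min_\xi F^-_\xi$. For either sign, call a cell *active* at time $t$ if it attains the extremum.

**The derivative at an active cell.** Fix $t$, and let $\varphi=\pm\gamma^{-t}a(t)\,|y(t)-\cdot|^2$. Then

$$\frac{d}{dt}F^\pm_\xi=\gamma^tH(y,u,V^\pm(\xi),D\varphi(\xi))\pm(2L+1)\,a\,|y-\xi|^2.$$

Replacing $y$ by $\xi$ in the first argument of $H$ changes the first term by at most $L|y-\xi|+2La|y-\xi|^2$. Since $L|y-\xi|-a|y-\xi|^2\le L^2/(4A)$, we get

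$$\pm\frac{d}{dt}F^\pm_\xi\ge\pm\gamma^tH(\xi,u,V^\pm(\xi),D\varphi(\xi))-\frac{\varepsilon}{4T}.$$

If $\xi$ is active and interior, Lemma 2 applies to $\varphi$. As $y(t)$ is within $MT$ of $O$, the bound $\Lambda$ can be taken independent of $\delta$, $x$, $y$ and $t$. So for small $\delta$, at an active interior cell,

$$\frac{d}{dt}F^+_\xi\ge-\frac{\varepsilon}{2T}\ \text{ for some control},\qquad \frac{d}{dt}F^-_\xi\le\frac{\varepsilon}{2T}\ \text{ for every control}. \tag{7}$$

We also take $\delta$ small enough that $a(0)\,d\,\delta^2\le\varepsilon$ and $\sqrt d\,\delta\le\eta$.

**The sign $-$.** Let $y$ be any trajectory from $x$. Let $s$ be the first time at which a boundary cell is active, or $s=T$ if there is none. The function $F^-$ is a minimum of finitely many Lipschitz functions, so at almost every time it has the same derivative as an active one. By (7), $F^-(t)\le F^-(0)+\varepsilon$ on $[0,s]$.

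**The sign $+$.** We build one trajectory $y$, dividing $[0,T]$ into equal steps. At each division point, we stop and call the time $s$ if it equals $T$ or if a boundary cell is active. Otherwise we pick an active cell $\xi$ and hold the control given by (7) for one step.

Under a constant control, $\frac{d}{dt}F^+_\xi$ is Lipschitz in $t$, uniformly in the cell and the trajectory. If the steps are short enough, it therefore stays above $-\varepsilon/T$ during the step. Now $F^+\ge F^+_\xi$, with equality at the start of the step. Summing over the steps gives $F^+(t)\ge F^+(0)-\varepsilon$ on $[0,s]$.

**The time $s$ is an $\eta$-stop.** For both signs, comparing with the cell $\xi_0$ at time $0$ now gives

$$\pm\big(F^\pm(t)-V^\pm(\xi_0)\big)\ge-2\varepsilon\qquad(0\le t\le s). \tag{8}$$

By (8) and Lemma 1, a cell $\xi$ that is active at a time $t\le s$ satisfies

$$A\,|y(t)-\xi|^2\le MT+2B+2\varepsilon.$$

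So $|y(t)-\xi|\le\eta/2$, and the whole cell lies within $\eta$ of $y(t)$. Every cell meets $O$, and if $s<T$ then a cell active at $s$ meets $\partial O$. Hence $s$ is an $\eta$-stop of $y$.

**The value at time $s$.** Let $\xi$ be active at $s$, chosen to be a boundary cell if $s<T$. Then

$$\gamma^s\,|V^\pm(\xi)-R(y(s))|\le\varepsilon.$$

Indeed, the left side is at most $L\eta$ if $s<T$, by rule (5), and at most $2B\gamma^T$ if $s=T$. Dropping the penalty, we obtain $F^+(s)\le J(y,s)+\varepsilon$ and $F^-(s)\ge J(y,s)-\varepsilon$.

By (8), the trajectory built for the sign $+$ has an $\eta$-stop with $V^+(\xi_0)\le J(y,s)+3\varepsilon$. Likewise, every trajectory from $x$ has an $\eta$-stop with $V^-(\xi_0)\ge J(y,s)-3\varepsilon$. These are the two required bounds. ∎

### A.4 Proof of theorem 1

Since $\partial O$ is compact and $\mathcal C^2$, the 1-Lipschitz function $\rho$ is $\mathcal C^2$ near $\partial O$, with $D\rho=-\vec n$ on $\partial O$ (see [Gilbarg and Trudinger, 1983], section 14.6). There, $g(x,u)=D\rho(x)\cdot f(x,u)$ is the rate at which $\rho$ changes under the control $u$. It is Lipschitz in $x$, with some constant $L_g>0$.

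Hypothesis (H2) says that the continuous functions $\max_ug$ and $\max_u(-g)$ do not vanish on $\partial O$. By compactness they are bounded away from zero there. So there is $c>0$ such that, whenever $|\rho(p)|\le c$, the following holds for each sign on the ball $\mathcal B_p$ of center $p$ and radius $c$:

$$\pm g(\cdot,v)\ge c\ \text{ for some }v\in U,\qquad\text{or}\qquad\pm g(\cdot,u)\le-c\ \text{ for all }u\in U. \tag{9}$$

Let $y$ be a trajectory from $x\in\Omega$, let $s$ be an $\eta$-stop of $y$, and put $\sigma=\sqrt\eta$. It suffices to build a trajectory $z$ from $x$ that earns $J(y,s)+\mathcal O(\sigma)$ at *every* one of its $\eta$-stops. In this section, the implied constants and the required smallness of $\eta$ depend only on the data, $\Omega$ and $T$.

For small $\eta$ we have $\rho(x)>2\eta$, $s>\sigma$ and $M\sigma\le c$. Since $\rho(y)\ge-\eta$ on $[0,s]$, (9) provides two kinds of control.

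- *Inward.* If $t\le s-\sigma$ and $\rho(y(t))\le c\sigma/2$, then some $v$ has $g(\cdot,v)\ge c$ on $\mathcal B_{y(t)}$. Otherwise we would have $\rho(y(t+\sigma))\le-c\sigma/2<-\eta$.
- *Outward.* If $s<T$, then some $v$ has $g(\cdot,v)\le-c$ on $\mathcal B_{y(s)}$. Otherwise we would have $\rho(y(s-\sigma))\le\eta-c\sigma<-\eta$.

**Staying inside.** Let $z$ replay the control of $y$ on $[0,s-\sigma]$, with pauses during which the clock $t$ of $y$ is frozen. A pause starts whenever $\rho(z)$ falls to $2\eta$. With $\ell=\eta+|z-y(t)|$ measured at that moment, the pause consists of applying the inward control for a time $5\ell/c$. Put

$$K=\Big(1+\frac{5M}{c}\Big)\exp(LT),\qquad\theta=\min\Big(\frac{c}{2M},\frac1{KL_g}\Big).$$

Suppose that $\ell\le c\sigma/4$ at the start of a pause. Then $\rho(y(t))\le2\ell\le c\sigma/2$, so the inward control exists. The bound $|f|\le M$ and Gronwall's inequality give

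$$\eta+|z-y|\le K\ell$$

until the next pause starts or the replay ends. For small $\eta$ we have $K\ell\le c/2$. So $y$ and $z$ remain in $\mathcal B_{y(t)}$ during the pause and the next $\theta$ units of replay.

The difference $\rho(z)-\rho(y)$ exceeds $-\ell$ before the pause, and so exceeds $4\ell$ after it. In the next $\theta$ units of replay it changes by at most $L_gK\ell\theta\le\ell$. During that time,

$$\rho(z)>3\ell-\eta\ge2\eta.$$

Thus pauses are at least $\theta$ apart on the clock of $y$, and $\ell$ grows by a factor of at most $K$ from one pause to the next. At the first pause, $\ell=\eta$. By induction, there are at most $T/\theta+1$ pauses, and $\ell\le K^{T/\theta+1}\eta$ at each of them. For small $\eta$ this is below $c\sigma/4$, as the induction requires.

The pauses therefore last $\mathcal O(\eta)$ in total, and the replay ends at a time $s'=s-\sigma+\mathcal O(\eta)<T$. Up to that time $\rho(z)\ge2\eta$, so $z$ has no $\eta$-stop before $s'$. Corresponding positions and times of $y$ and $z$ differ by $\mathcal O(\eta)$, and hence so do the discounted running reinforcements collected so far.

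**Leaving.** If $s=T$, continue $z$ with any control; in this case $T-s'=\mathcal O(\sigma)$.

If $s<T$, continue with the outward control. We have $z(s')=y(s)+\mathcal O(\sigma)$ and $\rho(y(s))\le\eta$. So $\rho(z)$ drops below $-\eta$ within a time $\mathcal O(\sigma)$, before $z$ can leave $\mathcal B_{y(s)}$.

In both cases, every $\eta$-stop $s''$ of $z$ lies in $[s',s'+\mathcal O(\sigma)]$. Hence $s''=s+\mathcal O(\sigma)$ and $z(s'')=y(s)+\mathcal O(\sigma)$. By (H1), $J(z,s'')=J(y,s)+\mathcal O(\sigma)$. ∎

### A.5 Convergence of the algorithm

Fix $\Omega$ and $\varepsilon$, and choose in this order:

1. $T\ge1$ such that $2B\gamma^T\le\varepsilon$;
2. $\eta$ such that $L\eta\le\varepsilon$ and $\overline V_\eta\le\underline V_\eta+\varepsilon$ on $\Omega$, using Theorem 1;
3. $\Delta$ as in Lemma 3.

Let $\delta\le\Delta$, and let $x\in\Omega$ lie in the cell $\xi$. Lemma 3 and (2) give

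$$V(x)-5\varepsilon\le V^-(\xi)\le V^+(\xi)\le V(x)+5\varepsilon.$$

There are finitely many cells, so there is $N$ such that $V^--\varepsilon\le V_n^\delta\le V^++\varepsilon$ in all of them for $n\ge N$. Then $|V_n^\delta(\xi)-V(x)|\le6\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ proves Theorem 2. ∎
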